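# Causal Representation Learning by Randomizing Observable Sources: A Matching Criterion for Generic Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

In many systems, some of the causal variables behind an observation are measured, and these observable sources enter the mixing function together with the hidden ones. Conditioning on them has been proposed as a route to identifiability, but it can fail even for volume-preserving mixing. We determine when *randomizing* them succeeds. The randomized sources are unconfounded and pairwise non-adjacent, their parents and causal order are known, and each receives one experiment. No hidden variable is intervened on. The mixing is an arbitrary smooth diffeomorphism, and the other sources have any smooth positive law with smooth marginals, possibly confounded. We prove that the parents of the randomized sources are identifiable for generic mechanisms if and only if the hidden parents can be matched to distinct randomized children. Each hidden parent is then recovered up to mixing with the sources that share all its randomized children, and this ambiguity is exact for the model. If the randomized sources are known to be sinks and every hidden source is matched, their parent sets are generically recovered as well.

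## 1 Introduction

Causal representation learning (CRL) seeks the causal variables behind observations such as images. Under unrestricted mixing, its guarantees typically require that the mechanism of every variable be changed in some environment. This is an awkward requirement, since we must manipulate the very variables we have not yet found.

Kim et al. (2025) pointed to a resource that is often available instead. Some sources, such as the joint angles of a robot in a camera image, can be measured. Unlike classical auxiliary variables, these *observable sources* are inputs of the mixing function. Kim et al. asked whether they identify the hidden sources, and how the causal graph should guide their selection. Their proposal is to assume volume preservation, condition on confounders, and discard colliders.

Conditioning is not enough, as a short counterexample shows (Sec. 3.2). However, a source that can be measured can often be set. A robot can randomize a joint angle that normally responds to the scene, even if it cannot manipulate the scene. We therefore ask: *when do experiments on observable sources alone identify hidden sources?*

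For unconfounded, pairwise non-adjacent targets with generic mechanisms, the answer is Hall's marriage condition (Theorem 1). Every hidden parent needs its own randomized child, although that child may have many other parents. No volume preservation or conditional independence among hidden sources is needed. The randomized sources may cause hidden ones, and any number of further nuisance sources may enter the mixing.

For example, suppose that $n\ge3$ hidden sources are arranged in a ring and each consecutive pair has an observable child. Generically, $n$ experiments recover every one of the $2n$ sources, although the law of the hidden half never changes. Every observable source here is a collider, so the useful nodes are exactly those that selection for conditioning discards.

Sec. 2 discusses earlier work and Sec. 3 sets up the model. Sec. 4 gives the criterion, a selection rule, and an extension to unknown parent sets. The results concern population distributions, and their proofs are in Appendix A.

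## 2 Related Work

Nonlinear ICA with auxiliary variables assumes that the mixing does not depend on the auxiliary (Hyvärinen et al. 2019; Khemakhem et al. 2020). Hyvärinen et al. (2019, App. E) already cautioned against auxiliaries that are functions of the observation. Without auxiliaries, measure-preserving maps produce spurious solutions (Hyvärinen and Pajunen 1999), even under volume preservation (Buchholz et al. 2022). Our negative results adapt their rotations and divergence-free flows.

For unrestricted mixing and a known graph, Liang et al. (2023) identify the sources from one perfect intervention per node. They also show that omitting a non-root node can destroy identifiability. With an unknown graph, two interventions per node suffice under further assumptions (von Kügelgen et al. 2023; Varıcı et al. 2024). Zhang et al. (2024) and Ng et al. (2025) allow general changes, but need more than twice as many environments as sources. Logarithmically many environments suffice for linear models (Lee et al. 2026) or paired samples (arXiv:2612.07642), again with interventions on the hidden variables. Li et al. (2024) give sufficient graphical conditions for partial disentanglement under confounding. We use the labels of the observable sources to obtain a necessary and sufficient condition while leaving every hidden mechanism unchanged.

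Labels that are children of hidden sources also aid disentanglement in multi-task learning (Lachapelle et al. 2023), but there they do not enter the mixing. Our design resembles the surrogate experiments of Bareinboim and Pearl (2012), who identify causal effects rather than representations. We borrow three tools: density ratios that cancel Jacobians, intersections of identified blocks (Yao et al. 2024), and counting Taylor coefficients to compare functions of different numbers of variables, an idea that goes back to Hilbert.

## 3 Preliminary

We write $[m]=\{1,\dots,m\}$, and $y_A$ for the subvector of $y$ indexed by $A$. Smooth means $C^\infty$.

### 3.1 Data Generating Process

The sources are $z=(w,y)\in\mathbb R^m\times\mathbb R^Y$, with $m\ge1$. The coordinates of $w$ are the observable sources that will be randomized. The parents of $w_j$ are $y_{A_j}$, where $A_j\subseteq Y$. We partition $Y$ into three sets:

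- $P$, the observable sources that are not randomized;
- $H=(A_1\cup\dots\cup A_m)\setminus P$, the *hidden parents*;
- $H_0$, the remaining hidden sources, which we call *nuisance*.

We observe $(x,w,y_P)$. Here $x=g(z)$, and $g$ is a smooth diffeomorphism onto an observation manifold $\mathcal X$. There is one observational environment and one experiment for each $j\in[m]$, with source densities

$$
p_0(w,y)=\kappa(y\,\|\,w)\prod_{l=1}^m r_l(w_l,y_{A_l}),\qquad
p_j=p_0\,\frac{q_j(w_j)}{r_j(w_j,y_{A_j})}. \tag{1}
$$

The *mechanism* $r_j$ is the conditional density of $w_j$ given its parents. The density $q_j$ is chosen by the experimenter, and $\kappa(\cdot\,\|\,w)$ is the density of $y$ under $\mathrm{do}(w)$. All of these are smooth and positive. We require only that causes precede effects:

$$
\text{the marginal of }\kappa(\cdot\,\|\,w)\text{ on }A_1\cup\dots\cup A_j\text{ depends only on }w_1,\dots,w_{j-1}. \tag{2}
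$$

For the true model, we also assume that all marginal densities of $\kappa$ are smooth, jointly with $w$.

Equations (1) and (2) hold in an acyclic structural causal model when the $w_j$ are indexed in causal order, each has its own independent noise, and none is a parent of another. Edges and confounding among the coordinates of $y$ are unrestricted, and edges from $w$ to $y$ are allowed.

### 3.2 Limits of Conditioning

Proposition 1 of Kim et al. (2025) asserts that $d$ conditionally independent blocks of hidden sources are identifiable without experiments. It assumes volume-preserving mixing and a variability condition: the vectors of first and second derivatives of the conditional log-densities are linearly independent at $2d$ values of the observable sources. These assumptions do not suffice.

**Example 1.** Let $u\sim N(0,1)$ be observable, and let $g$ be the identity on $(u,s_1,s_2)$. Given $u$, let $s_i\sim N(u,e^{-iu})$ independently for $i=1,2$. The derivative vector is

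$$
\big((u-s_1)e^u,\ (u-s_2)e^{2u},\ -e^u,\ -e^{2u}\big).
$$

For each $s$, its entries are linearly independent functions of $u$, so the variability condition holds. Let $\Lambda_u=\operatorname{diag}(e^{-u/2},e^{-u})$, let $R$ be the rotation by $\pi/4$, and set

$$
\hat s=u\mathbf 1+\Lambda_uR\Lambda_u^{-1}(s-u\mathbf 1).
$$

The map $(u,s)\mapsto(u,\hat s)$ preserves volume, the label $u$, and the joint law. Its inverse is therefore another valid mixing function, yet each $\hat s_i$ depends on both hidden sources.

The difficulty is that the map from true to estimated sources can vary with $u$. Equations obtained at different values of $u$ then have different unknowns. A positive result has to rule out this variation.

### 3.3 Problem Formulation

Until Sec. 4.3, the sets $Y,P,A_1,\dots,A_m$ and the order in (2) are known. Two models $(g,\kappa,r)$ and $(\hat g,\hat\kappa,\hat r)$ on $\mathcal X$ are *equivalent* if they give the same law of $(x,w,y_P)$ in all $m+1$ environments. Since the labels agree, we then have

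$$
\Phi(w,y):=\hat g^{-1}(g(w,y))=(w,h(w,y)),\qquad h_P=y_P. \tag{3}
$$

**Definition 1** (Identifiability). A diffeomorphism of the form (3) is *admissible* if, for every $j$, $h_{A_j}$ is a function of $y_{A_j}$ alone. A model is *identifiable* if $\Phi$ is admissible for every equivalent model.

In particular, identifiability removes all contamination of the hidden parents by the randomized and nuisance sources.

**Definition 2** (Genericity). Let $\mathcal R$ be the space of mechanisms $r=(r_1,\dots,r_m)$, with the topology of locally uniform convergence of all derivatives. A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathcal R$.

The space $\mathcal R$ is a Baire space (Appendix A.2), so a generic property holds on a dense set. Genericity concerns only the randomized sources. We never perturb $g$ or $\kappa$, and competing models need not be generic.

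## 4 Method

### 4.1 Identifiability

A *matching* assigns distinct randomized children to some of the hidden parents. It is *complete* if it covers $H$. Write $\operatorname{ch}(B)=\{j:A_j\cap B\ne\emptyset\}$. By Hall's theorem (Hall 1935), a complete matching exists if and only if $|\operatorname{ch}(B)|\ge|B|$ for all $B\subseteq H$.

**Theorem 1** (Identifiability from randomized observable sources). *Fix any parent sets, mixing function $g$, and kernel $\kappa$ as in Sec. 3.1.*

1. *If a complete matching exists, then $(g,\kappa,r)$ is identifiable for generic $r$.*
2. *Otherwise, identifiability fails for all $r$ in a nonempty open set. For each such $r$, there is an equivalent model with the same $\kappa$ and $r$ in which the estimate of some hidden parent depends on every other source.*
3. *If every matching misses at least two hidden parents, this failure occurs for every $r$.*

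*Hence identifiability is generic if and only if a complete matching exists.*

The spurious models in parts 2 and 3 have the true latent distributions. Further knowledge of the latent graph therefore cannot exclude them.

To see why part 1 holds, note that the ratio $p_0/p_j$ reveals $r_j$ as a function on $\mathcal X$. To remove $w_j$ from the observation, we need the direction in which $w_j$ changes while the hidden parents stay fixed. This direction preserves every $r_l$ with $l\ne j$. With spare experiments, these constraints determine it.

With only $|H|$ experiments, each direction retains one degree of freedom at every point. Most of the proof concerns this case. We show that the last undetermined direction conserves probability. We then show that, generically, conservation is incompatible with the commutation relations between the directions unless one more of them is correct.

For $i\in H$, define

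$$
C(i)=\bigcap_{j:\ i\in A_j}A_j .
$$

These are the sources that share all the randomized children of $y_i$.

**Corollary 1** (Exact ambiguity). *Suppose that a complete matching exists and $r$ is generic. The maps $\Phi$ arising from equivalent models are exactly the admissible ones. For $i\in H$, the estimate $h_i$ is a function of $y_{C(i)}$ alone. It is an invertible function of $y_i$ in every equivalent model if and only if $C(i)=\{i\}$.*

**Remark 1** (Role of genericity). If a complete matching survives the deletion of any one experiment, the two explicit rank conditions (G1) and (G2) of Appendix A.2 suffice. In general, some condition on $r$ is necessary. In the ring of Sec. 1, let $w\mid y\sim N(Wy,I)$ with $W$ invertible. Every invertible $\hat W$ with the same support gives an equivalent model with $h=\hat W^{-1}Wy$. This map is admissible only if it is diagonal.

### 4.2 Selecting Observables for Randomization

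Suppose that we have a pool of unconfounded, pairwise non-adjacent observable sources, each with a positive cost of randomization. Let $H$ be their hidden parents. We want a subset whose parents cover $H$ and for which identifiability is generic. Unselected sources join $P$.

By Theorem 1, a subset qualifies exactly when $H$ can be matched into it. The minimal designs therefore have exactly $|H|$ experiments. A cheapest one is a minimum-cost bipartite matching, which can be computed in polynomial time (Kuhn 1955). Additional experiments from the pool preserve the matching and can only shrink the sets $C(i)$.

**Example 2.** In the ring, $A_j=\{j,j+1\}$ modulo $n$. The matching $i\mapsto i$ is complete and $C(i)=\{i\}$. All hidden sources are generically recovered one by one, whatever their dependence.

**Example 3.** Consider $z_1\to z_4\to z_3$ and $z_1\to z_2\leftarrow z_3$, with $z_2,z_4$ observable (Kim et al. 2025, Fig. 1d). Match $z_1$ to the mediator $z_4$, and $z_3$ to the collider $z_2$. Two experiments generically recover $z_1$ and the block $(z_1,z_3)$. In the Flow graph of the same paper, two hidden sources share their only observable child, so the criterion fails.

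### 4.3 Learning to Recover the Parent Sets

When the randomized sources are sinks, their parents need not be known.

**Theorem 2** (Unknown parent sets). *Suppose that $H_0=\emptyset$, $\kappa$ does not depend on $w$, a complete matching exists, and $r$ is generic. Consider any equivalent model with the same $Y$ and $P$, arbitrary parent sets $\hat A_j\subseteq Y$, and a kernel $\hat\kappa$ that does not depend on $w$.*

*Then $h$ does not depend on $w$, and $|\hat A_j|\ge|A_j|$ for all $j$. If $\sum_j|\hat A_j|=\sum_j|A_j|$, then, after a permutation of the estimated hidden sources, $\hat A_j=A_j$ for all $j$ and $\Phi$ is admissible.*

In this setting, every sparsest model that fits the distributions has the correct parent sets and the guarantees of Corollary 1.

## 5 Conclusion

Observable sources that enter the mixing cannot be treated as ordinary conditioning variables, but experiments on them can replace experiments on hidden variables. For unconfounded, non-adjacent targets with generic mechanisms, this works exactly when the hidden parents can be matched to distinct targets. The graph then determines both the remaining ambiguity and the cheapest design.

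## Appendix A Theoretical Analysis

### A.1 Notation and two lemmas

Write $\partial_i=\partial/\partial y_i$. A *$B$-field* is a smooth vector field $\sum_{i\in B}V^i(w,y)\partial_i$. A point is *rational* if all its coordinates are rational. The *$k$-jet* of a function at a point is its list of derivatives there up to order $k$.

A pair $(U,B)$, with $U\subseteq[m]$ and $B\subseteq H$, is *matched* if some bijection $B\to U$ sends each source to one of its children. For a matched pair, put

$$
E=\bigcup_{l\in U}A_l,\qquad F=E\setminus B,
$$

$$
M=(\partial_ir_l)_{l\in U,\,i\in B},\qquad L=(\partial_fr_l)_{l\in U,\,f\in F},\qquad\Delta=\det M .
$$

**Lemma 1.** *If $f(y',y'')=(f_1(y'),f_2(y',y''))$ is a diffeomorphism of $\mathbb R^a\times\mathbb R^b$, then $f_1$ is a diffeomorphism of $\mathbb R^a$.*

*Proof.* The map $f_1$ is onto. It is a local diffeomorphism because the Jacobian of $f$ is block triangular, so its fibers are discrete. They are single points because $f_1^{-1}(c)\times\mathbb R^b=f^{-1}(\{c\}\times\mathbb R^b)$ is connected. ∎

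**Lemma 2.** *Let $\varphi_t(y',s)=(y',f_t(y',s))$ be a smooth family of diffeomorphisms of $\mathbb R^a\times\mathbb R$, with $\varphi_0$ the identity. If the family preserves a probability measure of full support, then every $\varphi_t$ is the identity.*

*Proof.* By continuity in $t$, $f_t$ is increasing in $s$. Suppose that $f_t(y',c)\ne c$ somewhere. Then $f_t(\cdot,c)-c$ has a fixed sign on a ball $O$. The set $O\times(-\infty,c]$ and its image are nested and differ by a set with nonempty interior, so their measures differ. ∎

### A.2 Generic mechanisms

In this subsection we work on $\mathbb R^m\times\mathbb R^{P\cup H}$.

**Lemma 3.** *Fix $\kappa$. A generic $r$ has the following properties.*

**(G1)** *For every matched pair, $\Delta\ne0$ at all rational points.*

**(G2)** *For every $j$, the matrix $(\partial_{w_j}^k\partial_ir_j)_{0\le k<|A_j|,\ i\in A_j}$ is invertible at all rational points.*

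**(G3)** *Fix a matched pair and a rational value of $y_F$. If $\zeta\in\mathbb R^F$ and $L\zeta$ lies in the column space of $M$ for all $(w,y_B)$, then $\zeta=0$.*

**(G4)** *Let $(U,B)$ be matched, and let $j\in U$ satisfy $|A_j\cap B|\ge2$. There is an $l\in U\setminus\{j\}$ with the following property. Let $\pi$ be the marginal density of $\kappa$ on a set between $B$ and $P\cup H$. If $B$-fields $V_j,V_l$ satisfy*

$$
V_jr_k=0\quad(k\in U\setminus\{j\}),\qquad V_lr_k=0\quad(k\in U\setminus\{l\}),
$$

$$
\operatorname{div}(\pi V_j)=0,\qquad[\partial_{w_j}+V_j,\ \partial_{w_l}+V_l]=0,
$$

*then $V_l=0$.*

*Proof.* We begin with two facts about $\mathcal R$.

First, it is a $G_\delta$ subset of a Fréchet space, and hence a Baire space. Positivity is a $G_\delta$ condition. By Dini's theorem, normalization of a positive $r_j$ is equivalent to the following two conditions. One is closed: $\int_{-K}^Kr_j\,dw_j\le1$ for all $K$ and $y$. The other is $G_\delta$: for each integer $k\ge1$, some $K$ satisfies $\min_{|y|\le k}\int_{-K}^Kr_j\,dw_j>1-1/k$.

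Second, normalization does not restrict local perturbations. Let $\phi(w_j,y_{A_j})$ be smooth and compactly supported, and let $\psi(w_j)$ be a bump function of integral one. For small $\epsilon$,

$$
r_j+\epsilon\Big(\phi-\psi\int\phi\,dw_j\Big)
$$

is a mechanism, and $\psi$ can be supported outside any given compact set. Thus the map sending $r$ to its $k$-jet at a point is continuous and open. Avoiding a nowhere dense set of jets at each rational point is therefore generic.

**Proof of (G1) and (G2).** Each determinant is a nonzero polynomial in the jet of $r$.

**Proof of (G3).** Fix the pair and a rational $y_F^0$, and work on the slice $y_F=y_F^0$. Call $(w_U,y_B)$ a *fold* if $\Delta=0$ there and the differential of $\Delta$ on the slice is nonzero. Since $d\Delta=\operatorname{tr}(\operatorname{adj}M\,dM)$, the adjugate is nonzero at a fold. The left kernel of $M$ is then a line, spanned by any nonzero row $\lambda$ of $\operatorname{adj}M$.

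Let $W(r)$ be the span of the covectors $\lambda L$ over all folds. Any $\zeta$ as in (G3) is annihilated by $W(r)$. It suffices to show that $\dim W(r)=|F|$ on a dense open set. Folds and their kernels persist and move continuously under small perturbations, so this condition is open.

For density, take a nonempty open set $\mathcal U\subseteq\mathcal R$, and choose $r\in\mathcal U$ maximizing $d=\dim W(r)$. Suppose that $d<|F|$. Choose $d$ folds and an index $f\in F$ such that their covectors, together with the coordinate covector $e_f^*$, are independent. Choose $l\in U$ with $f\in A_l$. Shrink $\mathcal U$ so that these *old* folds persist within a compact set $K$ and retain this independence. We construct another fold.

Choose $(w^1,y_B^1)$ such that each coordinate of $y_B^1$ lies outside the corresponding projection of $K$. After a small perturbation, $\Delta\ne0$ there. Define

$$
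N=\sum_{i\in B}N^i\partial_i,\qquad N^i=(\operatorname{adj}M)_{il}.
$$

This field involves neither $r_l$ nor $w_l$, and $Nr_l=\Delta$. Hence $N^i\ne0$ at the chosen point for some $i\in A_l\cap B$. Fix $w_k=w_k^1$ for $k\ne l$. Let $\gamma:[0,\epsilon]\to\mathbb R^B$ be an integral curve of $N$ starting at $y_B^1$. Take it short enough that $N^i\ne0$ along it and $\gamma_i$ avoids the $i$th projection of $K$.

On the strip $(w_l,\sigma)\in\mathbb R\times[0,\epsilon]$, we have

$$
\Delta=\frac{\partial}{\partial\sigma}\,r_l(w_l,\gamma(\sigma),y_F^0).
$$

This function is not identically zero, and $r_l$ integrates to one in $w_l$ at both ends of the curve. So $\Delta$ takes both signs on the strip. Join points of opposite signs by a segment in the strip.

Add $\delta y_i$ to $r_l$ near the image of this segment. This leaves $N$ unchanged and replaces $\Delta$ by $\Delta+\delta N^i$ there. By Sard's theorem, we can take $\delta$ to be an arbitrarily small regular value of $-\Delta/N^i$ on the segment. The perturbed determinant then has a simple zero along the segment. This is a new fold, at which we may take $\lambda_l=N^i\ne0$.

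Finally, add $\delta'(y_f-y_f^0)\chi(y_{A_l})\psi(w_l)$ to $r_l$. Choose $\chi$ and $\psi$ compactly supported, with $\int\psi=0$, $\chi\psi=1$ at the new fold, and $\chi=0$ at the old folds. On the slice, $M$ is unchanged. The old covectors are unchanged, while the new one changes by $\delta'\lambda_le_f^*$. A suitable small $\delta'$ gives $\dim W>d$ within $\mathcal U$, a contradiction.

**Proof of (G4).** Fix a bijection witnessing that $(U,B)$ is matched. Choose $i\in A_j\cap B$ whose partner $l$ is not $j$. Then $(U\setminus\{l\},B\setminus\{i\})$ is matched. By (G1), we may assume that $\Delta\ne0$ and $(M^{-1})_{il}\ne0$ at all rational points.

*Local equations.* Where $\Delta\ne0$, replace the coordinates $y_B$ by $(r_k)_{k\in U}$. Write

$$
t=w_j,\qquad\tau=w_l,\qquad\xi=r_j,\qquad\eta=r_l.
$$

Subscripts $t,\tau,\xi,\eta$ denote derivatives in the new coordinates. Let $D_j,D_l$ denote derivatives in $w_j,w_l$ at fixed $y$, and put

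$$
a=D_jr_j,\qquad b=D_lr_l,\qquad c=D_j^2r_j,\qquad\rho=\pi/\Delta .
$$

Then $D_j=\partial_t+a\partial_\xi$, $D_l=\partial_\tau+b\partial_\eta$, and $D_la=D_jb=0$.

The hypotheses give $V_j=v\partial_\xi$ and $V_l=\omega\partial_\eta$, where $v=V_jr_j$ and $\omega=V_lr_l$. The divergence condition becomes $(\rho v)_\xi=0$. Locally, therefore,

$$
v=\alpha/\rho,\qquad\alpha_\xi=0. \tag{4}
$$

Put $X=D_j+v\partial_\xi$ and $\theta=(a+v)_\eta$. The two components of the commutator give

$$
D_lv+\omega\theta=0,\qquad X\omega+vb_\xi=0. \tag{5}
$$

Since $[\partial_\eta,X]=\theta\partial_\xi$, we also have

$$
X\theta=(c+va_\xi+Xv)_\eta-\theta(a+v)_\xi .
$$

Apply $X$ to the first equation of (5) and use the second. Wherever $\omega\theta\ne0$, we obtain

$$
c_\eta=\theta(a+v)_\xi-(va_\xi+Xv)_\eta+\frac{\theta vb_\xi-XD_lv}{\omega},
\qquad\omega=-\frac{D_lv}{\theta}. \tag{6}
$$

Suppose that $V_l$ is not identically zero. The functions $\omega$ and $\theta$ are defined throughout $\{\Delta\ne0\}$, and $\omega\ne0$ on some open subset. Hence there is a rational point $z^0$ near which either $\omega\theta\ne0$ or $\theta\equiv0$. We show that each case confines the jet of $r$ at $z^0$ to a nowhere dense set that does not depend on $V_j,V_l$.

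Let $\Sigma$ be the surface through $z^0$ on which only $\xi$ and $\eta$ vary. Its projection to $\mathbb R^{A_j}$ is an immersion at $z^0$. Indeed, the projection of $\partial_\eta$ is nonzero because $\partial_\eta y_i=(M^{-1})_{il}$. The covector $dr_j$ vanishes on it and equals one on the projection of $\partial_\xi$. Consequently, restriction of jets from $\mathbb R^{A_j}$ to $\Sigma$ is a linear surjection.

*First case: $\omega\theta\ne0$.* Substitute (4) into (6), using

$$
D_j\alpha=\alpha_t,\qquad D_l\alpha=\alpha_\tau+b\alpha_\eta,\qquad D_jD_l\alpha=\alpha_{t\tau}+b\alpha_{t\eta}.
$$

On $\Sigma$, the formula for $c_\eta$ becomes a rational expression in two groups of quantities:

- the four functions $\alpha,\alpha_t,\alpha_\tau,\alpha_{t\tau}$ of the single variable $\eta$, and their first derivatives;
- the functions $a,b,\rho,D_j\rho,D_l\rho,D_jD_l\rho$, and their derivatives in $\xi,\eta$.

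The surface $\Sigma$, its coordinates, and the second group involve at most one $w_j$-derivative of $r_j$. They therefore do not involve the $y$-derivatives of $c$ at $z^0$, which form a separate block of coordinates in the jet of $r$.

Fix all jet coordinates outside this block, and compare $8$-jets on $\Sigma$ in (6). As the block varies, the $8$-jet of $c_\eta$ ranges linearly onto $\mathbb R^{45}$. The $8$-jet of the right side is a rational function of the $9$-jets of four univariate functions, that is, of $40$ parameters. Its denominators are nonzero in the present case, and its image is a null subset of $\mathbb R^{45}$.

The jets of $r$, of a fixed sufficiently large order, for which this comparison can hold form a semialgebraic set by the Tarski–Seidenberg theorem. The set is null by Fubini's theorem. A null semialgebraic set is nowhere dense.

*Second case: $\theta\equiv0$.* Now $a_\eta=-(\alpha/\rho)_\eta$ on $\Sigma$. The $y$-derivatives of $a$ form a block of jet coordinates that enters neither $\Sigma$ nor $\rho|_\Sigma$. As this block varies, the $8$-jet of the left side ranges onto $\mathbb R^{45}$. That of the right side depends on $10$ parameters, so the same argument applies.

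A generic $r$ avoids these sets at every rational point, for each of the finitely many choices of $U,B,j,\pi$. This proves (G4). ∎

### A.3 Proof of Theorem 1, part 1

Assume (G1)–(G4), fix a complete matching $\mu:H\to[m]$, and take any equivalent model. In each environment $e$, we have $p_e=(\hat p_e\circ\Phi)|\det J_\Phi|$. Taking ratios in (1) gives

$$
r_j(w_j,y_{A_j})=\hat r_j(w_j,h_{A_j}(w,y)). \tag{7}
$$

Cancelling these factors in the observational environment shows that, for every $w$,

$$
h(w,\cdot)\text{ pushes }\kappa(\cdot\,\|\,w)\text{ forward to }\hat\kappa(\cdot\,\|\,w). \tag{8}
$$

**Step 0: Remove the nuisance.** For the matched pair $(\mu(H),H)$, let $\hat M$ be the analogue of $M$ for $\hat r$, evaluated at $\Phi(z)$. Differentiating (7) gives

$$
M=\hat M\,\frac{\partial h_H}{\partial y_H},\qquad 0=\hat M\,\partial_kh_H\quad(k\in H_0).
$$

By (G1), $\hat M$ is invertible on a dense set. So $h_H$ does not depend on $y_{H_0}$. By Lemma 1, $h_{P\cup H}(w,\cdot)$ is a diffeomorphism, and (8) holds for the marginal measures on $P\cup H$. We may therefore assume that $H_0=\emptyset$. Below, $\hat\kappa$ is used only as a measure.

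**Step 1: Measure the dependence on $w$.** Define

$$
V_j=-\Big(\frac{\partial h}{\partial y}\Big)^{-1}\partial_{w_j}h,\qquad X_j=\partial_{w_j}+V_j .
$$

The $X_j$ are the coordinate fields for $w$ in the chart $\Phi$. They commute and annihilate $h$. Since $h_P=y_P$, each $V_j$ is an $H$-field. By (7),

$$
V_jr_l=0\qquad(l\ne j). \tag{9}
$$

Let $T=\{j:V_j\equiv0\}$ and $U=[m]\setminus T$.

**Step 2: Each index in $T$ identifies its parents.** Let $l\in T$. Since $h$ does not depend on $w_l$, differentiating (7) gives

$$
\partial_{w_l}^kr_l(w_l,y_{A_l})=(\partial_{w_l}^k\hat r_l)(w_l,h_{A_l})\qquad(k\ge0).
$$

Take differentials in all variables other than $w_l$. By (G2), at rational points,

$$
\operatorname{span}\{dy_i:i\in A_l\}\subseteq\operatorname{span}\{dh_i:i\in A_l\}. \tag{10}
$$

The dimensions agree, so the spaces are equal. By continuity, $h_{A_l}$ is a function of $y_{A_l}$ alone.

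It remains to prove that $U=\emptyset$. Under the spare-experiment condition of Remark 1, this follows at once from (9) and (G1). In general, suppose that $U\ne\emptyset$.

**Step 3: Reduce to a matched pair.** Put

$$
S=P\cup\bigcup_{l\in T}A_l,\qquad B=H\setminus S.
$$

By Step 2 and Lemma 1, $h_S$ is a diffeomorphism of $y_S$ alone. Thus every $V_j$ is a $B$-field, and $\partial h_B/\partial y_B$ is invertible everywhere.

No element of $B$ has a child in $T$, so $\mu(B)\subseteq U$. If $l\in U\setminus\mu(B)$, then (9) and (G1) for $(\mu(B),B)$ force $V_l=0$, which is impossible. Hence $U=\mu(B)$. From now on, $E,F,M,L,\hat M$ refer to the matched pair $(U,B)$. Note that $F\subseteq S$.

**Step 4: Show that $h_E$ depends only on $(w,y_E)$.** Fix $y_S$ with $y_F$ rational. Let $\zeta\in\mathbb R^S$ lie in the kernel of $\partial h_F/\partial y_S$. For each $(w,y_B)$, there is a $\zeta'\in\mathbb R^B$ such that $dh_B$ annihilates the $y$-direction $(\zeta,\zeta')$. Then $dh_E$ annihilates it too, and (7) gives

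$$
L\zeta_F+M\zeta'=0.
$$

The vector $\zeta$ does not depend on $(w,y_B)$, so (G3) yields $\zeta_F=0$. Comparing dimensions, the kernel is exactly $\{\zeta:\zeta_F=0\}$. By continuity, $h_F$ depends only on $y_F$.

Differentiating (7) again gives

$$
M=\hat M\,\frac{\partial h_B}{\partial y_B},\qquad0=\hat M\,\partial_kh_B\quad(k\in S\setminus F). \tag{11}
$$

As in Step 0, $\partial_kh_B=0$ for these $k$. This proves the claim. By Lemma 1, $h_E(w,\cdot)$ is a diffeomorphism of $\mathbb R^E$.

**Step 5: Obtain a conservation law.** Let $j=\max U$. Let $\pi_w$ and $\hat\pi_w$ be the marginals of $\kappa$ and $\hat\kappa$ on $E$. Since $E\subseteq A_1\cup\dots\cup A_j$, neither depends on $w_j$, by (2). By (8) and Step 4, the maps

$$
\varphi_t=h_E(w+te_j,\cdot)^{-1}\circ h_E(w,\cdot)
$$

preserve $\pi_w$. They fix $y_F$, and their derivative at $t=0$ is $V_j$. Hence $\operatorname{div}(\pi V_j)=0$.

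**Step 6: Reach a contradiction.** If $|A_j\cap B|\ge2$, then (G4) applies by Steps 1, 3 and 5. It gives $V_l=0$ for some $l\in U$, a contradiction.

Otherwise, $A_j\cap B=\{i\}$. Row $j$ of the first equation in (11) reads

$$
\partial_kr_j=(\partial_i\hat r_j\circ\Phi)\,\partial_kh_i\qquad(k\in B).
$$

Taking $k=i$ and using (G1), the first factor is nonzero on a dense set. Therefore $\partial_kh_i=0$ for $k\in B\setminus\{i\}$, and $h_{F\cup\{i\}}$ depends only on $(w,y_{F\cup\{i\}})$.

By Lemma 1, $\varphi_t$ induces diffeomorphisms of $\mathbb R^{F\cup\{i\}}$. They move only $y_i$ and preserve the corresponding marginal. By Lemma 2, they are the identity. Thus $V_jy_i=0$, so $V_jr_j=0$. Together with (9), this gives $MV_j=0$. By (G1), $V_j=0$, again a contradiction.

Hence $U=\emptyset$, and Step 2 shows that $\Phi$ is admissible. ∎

### A.4 Proof of Theorem 1, parts 2 and 3

It suffices to construct a nonzero, compactly supported $H$-field $V$ such that

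$$
\operatorname{div}(\kappa V)=0,\qquad Vr_l=0\quad(l\in[m]). \tag{12}
$$

Indeed, (1) then gives $\operatorname{div}(p_eV)=0$ in every environment. The flow $\Phi_t$ preserves each $p_e$ and fixes all labels, so $(g\circ\Phi_t^{-1},\kappa,r)$ is an equivalent model. For small $t\ne0$, there are $z^*$ and $i\in H$ with $h_i(z^*)\ne y_i^*$. Moving any one of the other coordinates far enough leaves the support of $V$ and makes $h_i=y_i^*$. Thus $h_i$ depends on every other source. In particular it depends on $w$, so $\Phi_t$ is not admissible.

**Part 2.** Choose an inclusion-minimal $B\subseteq H$ that violates Hall's condition, and put $U=\operatorname{ch}(B)$. By minimality, $|U|=|B|-1$, and $(U,B\setminus\{i\})$ is matched for every $i\in B$. Define a $B$-field by

$$
N\phi=\det\frac{\partial(\phi,(r_l)_{l\in U})}{\partial y_B}.
$$

It is divergence-free by Piola's identity. It annihilates every $r_l$, including those with $l\notin U$, which do not depend on $y_B$.

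Let $R=\sum_{l\in U}r_l$. Consider the following open condition on $r$: on the slice $w=0$, $y_{Y\setminus B}=0$, there is a point $z^*$ with

$$
|y_B^*|<1,\qquad N(z^*)\ne0,\qquad R(z^*)>\max_{|y_B|=1}R .
$$

This condition can be met. For $l\in U$, take $r_l$ to be the centered normal density with variance $1+|y_{A_l\cap B}|^2$. Every element of $B$ has a child in $U$, so $R$ has a strict global maximum on the slice at $y_B=0$. A small perturbation satisfying (G1) makes $N(0)\ne0$.

Given this condition, choose $c_0$ strictly between $\max_{|y_B|=1}R$ and $R(z^*)$. Let $\psi$ be smooth, zero on $(-\infty,c_0]$, and nonzero at $R(z^*)$. Let $\beta(w,y_{Y\setminus B})$ be a bump function with $\beta(0)=1$. Make its support small enough that $R<c_0$ there whenever $|y_B|=1$. Set

$$
V=\beta\,\psi(R)\,N/\kappa\quad\text{for }|y_B|<1,\qquad V=0\quad\text{otherwise}.
$$

This field is smooth, nonzero and compactly supported. Since $N$ annihilates $\beta$ and $R$, it satisfies (12).

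**Part 3.** There is a $B\subseteq H$ with $|\operatorname{ch}(B)|\le|B|-2$. Otherwise, adding one child common to all of $H$ would give a complete matching by Hall's theorem, and the original graph would have a matching that misses at most one hidden parent.

For any $r$, the map

$$
\Psi=\big(w,\ y_{Y\setminus B},\ (r_l)_{l\in\operatorname{ch}(B)}\big)
$$

has at least two fewer components than $z$. Near a point of maximal rank, the constant rank theorem gives coordinates $\sigma$ in which $\Psi$ does not depend on $\sigma_1,\sigma_2$. Write $\kappa\,dz=\tilde\kappa\,d\sigma$. For a nonzero bump function $\psi$ supported in this chart, the field

$$
V=\big(\psi_{\sigma_2}\partial_{\sigma_1}-\psi_{\sigma_1}\partial_{\sigma_2}\big)/\tilde\kappa
$$

is a nonzero, compactly supported $B$-field satisfying (12). ∎

### A.5 Proof of Corollary 1

Theorem 1 shows that equivalent models give admissible maps. Conversely, let $\Phi$ be admissible. By Lemma 1, each $h_{A_j}$ is a diffeomorphism. Set $\hat g=g\circ\Phi^{-1}$, and define $\hat r$ and $\hat\kappa$ by (7) and (8). Condition (2) is preserved because $h_{A_1\cup\dots\cup A_j}$ depends only on $y_{A_1\cup\dots\cup A_j}$. This gives an equivalent model.

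For an admissible map, $\partial_kh_i=0$ whenever some $A_j$ contains $i$ but not $k$. Hence $h_i$ depends only on $y_{C(i)}$. If $C(i)=\{i\}$, it is invertible by Lemma 1. If $k\in C(i)\setminus\{i\}$, replacing $y_i$ by $y_i+y_k$ is admissible. ∎

### A.6 Proof of Theorem 2

Assume (G1)–(G4). Equations (7)–(10) hold with $\hat A_j$ indexing the estimated parents. Define $T,U,S,B$ as before. Each $X_j$ annihilates $h$, so (10) gives $V_jy_S=0$. Thus all $V_j$ are $B$-fields. If $U\ne\emptyset$, the argument of Step 3 shows that $(U,B)$ is matched.

Neither kernel depends on $w$. By (8), for every $j$, the maps

$$
\varphi_t=h(w+te_j,\cdot)^{-1}\circ h(w,\cdot)
$$

preserve $\kappa$. Hence $\operatorname{div}(\kappa V_j)=0$.

If some $j\in U$ has at least two parents in $B$, (G4) gives a contradiction. Otherwise, $M$ is diagonal up to a permutation. For $j\in U$, (9) and (G1) then show that $V_j$ points along the single parent of $w_j$ in $B$. The maps $\varphi_t$ are the flow of the time-dependent field $V_j(w+te_j,\cdot)$, so they move only this coordinate. Lemma 2 gives $V_j=0$, again a contradiction. Therefore $h$ does not depend on $w$, and (10) holds for all $l$.

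At one rational point, let $J=(\partial h/\partial y)^{-1}$, so that $dy_i=\sum_kJ_{ik}\,dh_k$. Since $J$ is invertible, some permutation $\sigma$ satisfies $J_{i\sigma(i)}\ne0$ for all $i$. It fixes $P$ pointwise because $h_P=y_P$. By (10), $\sigma(A_j)\subseteq\hat A_j$, and so $|\hat A_j|\ge|A_j|$.

If the total sizes agree, then $\sigma(A_j)=\hat A_j$ for all $j$, and (10) is an equality at every rational point. By continuity, $h_{\hat A_j}$ depends only on $y_{A_j}$. Relabeling the estimated sources by $\sigma$ completes the proof. ∎

## Appendix B Limitations and Future Works

**Adjacent targets.** Non-adjacency cannot simply be dropped. Let $w_1$ have parents $y_1,y_2$, let $w_2$ have parents $y_1,y_2,w_1$, and let $\kappa$ be independent of $w$. A complete matching exists. Apply Theorem 1, part 2, to the system without $w_2$, obtaining a spurious map $\Phi$ for an open set of $r_1$. Replacing $r_2$ by $r_2\circ\Phi^{-1}$ extends it to the full system. We leave the criterion for adjacent targets open.

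**Partial recovery.** Corollary 1 is exact when nothing beyond (2) is assumed about $\kappa$. Known independences among hidden sources may reduce the ambiguity. When no complete matching exists, we do not characterize which individual sources remain identifiable.

**Estimation.** Genericity here is topological, and it excludes some familiar models (Remark 1). Theorem 1 provides no stability bound or sample complexity. These would require quantitative versions of (G1)–(G4).
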